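# Approximating optimum communication spanning trees through the spectrum of the requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Good approximations of the optimum communication spanning tree (OCT) are known for uniform, product, sum and $p$-source requirements, each by its own argument. We ask which property of the requirement matrix is responsible, and give a spectral answer. Suppose that the normalized Laplacian of the requirements has at most $k$ eigenvalues smaller than $\gamma$, where $0<\gamma\le 1$. For metric graphs with $n$ vertices, we obtain ratio $(1+\epsilon)/\gamma$ in time $n^{O(k/(\epsilon^3\gamma^2))}$. Thus one algorithm is a polynomial time approximation scheme for the metric problem whenever the requirement matrix has a bounded number of positive eigenvalues. This covers all four cases above (for fixed $p$) and all matrices of bounded rank. Everywhere dense requirements are covered as well. Under Gap-ETH, the linear dependence of the exponent on $k$ is optimal. For every class of requirements, we also determine the limiting ratio achieved on metric graphs by trees with a bounded number of internal vertices. For general graphs, the spectral assumption gives ratio $O(\log(k+1)/\gamma)$ in polynomial time.

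*Keywords:* Approximation algorithms; Spanning trees; Eigenvalues; Semidefinite programming

## 1. Introduction

An instance of Hu's *optimum communication spanning tree* (OCT) problem [9] consists of a connected graph $G=(V,E,w)$ with nonnegative edge lengths and a symmetric nonnegative matrix $\lambda$ of requirements. One seeks a spanning tree $T$ minimizing
$$c(T)=\sum_{\{u,v\}\subseteq V}\lambda(u,v)\,d_T(u,v).$$
For arbitrary requirements, low-stretch spanning trees give ratio $O(\log n\log\log n)$ [1], recently improved to $O(\log n)$ [8]. Much better ratios are known when $\lambda$ has one of the following forms.

- $\lambda(u,v)=1$ or $\lambda(u,v)=r(u)r(v)$. Both cases have a polynomial time approximation scheme (PTAS), even on general graphs [18,17].
- $\lambda(u,v)=r(u)+r(v)$. There is a 2-approximation on general graphs [16] and a PTAS on metric graphs [13].
- $\lambda(u,v)=a(u)b(v)+a(v)b(u)$. Ravelo and Ferreira [14] gave a PTAS on metric graphs for these *source–destination* requirements, which include the preceding ones.
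- $\lambda(u,v)=0$ unless $u$ or $v$ is one of $p$ sources. For this *$p$-OCT* problem, Wu [15] obtained ratio 2 on metric graphs in time $O(n^{p-1})$, and ratio 3 on general graphs when $p=2$. Schemes for some special metric cases appear in [12]. On general graphs, terminal embeddings [5] give ratio $\tilde O(\log p)$.

Wu's algorithm guesses the *reduced skeleton* of an optimal tree, a small tree that records how the sources are joined. The schemes for uniform and product requirements also guess a small tree, although these problems have no distinguished sources. Wu [15] arranges the problems by inclusion, with the product case and the $p$-source case on different branches. This suggests a question that does not seem to have been considered.

> *Which property of a requirement matrix lets a small skeleton determine a nearly optimal tree? What plays the role of the number of sources when there are no sources?*

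The matrices in the first three items have at most one positive eigenvalue, and those in the last item have at most $p$. We show that this property alone suffices. More generally, say that $\lambda$ has *type $(k,\gamma)$* if its normalized Laplacian has at most $k$ eigenvalues below $\gamma\le1$. Type $(k,1)$ means that $\lambda$ has at most $k$ positive eigenvalues.

Our main result (Theorem 8) is a deterministic $(1+\epsilon)/\gamma$-approximation for metric graphs and requirements of type $(k,\gamma)$, with running time $n^{O(k/(\epsilon^3\gamma^2))}$. It yields a metric PTAS for every case listed above, including the scheme for fixed $p$ asked for in [15]. It also yields a metric PTAS in cases where we know of no earlier one:

- all requirement matrices of bounded rank;
- requirements that are squared Euclidean distances in any dimension;
- arbitrary requirements between 1 and a constant.

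Under Gap-ETH the exponent cannot be $o(k)$, even for the $p$-OCT problem (Theorem 3).

The structural part of the question has an exact answer. On metric graphs, the limiting ratio of trees with a bounded number of internal vertices is the reciprocal of the limiting multiway expansion of the requirements (Theorem 6). For general graphs and type $(k,\gamma)$, we obtain ratio $O(\log(k+1)/\gamma)$ in polynomial time (Theorem 12). Table 1 lists the approximation results.

**Table 1.** Ratios proved in this paper

| Requirements | Graphs | Ratio | Time |
|---|---|---|---|
| Type $(k,\gamma)$ | Metric | $(1+\epsilon)/\gamma$ | $n^{O(k/(\epsilon^3\gamma^2))}$ |
| At most $k$ positive eigenvalues | Metric | $1+\epsilon$ | $n^{O(k/\epsilon^3)}$ |
| All row sums at least $\delta n\max\lambda$ | Metric | $1+\epsilon$ | $n^{O(1/(\delta\epsilon^5))}$ |
| Type $(k,\gamma)$ | General | $O(\log(k+1)/\gamma)$ | Polynomial |

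Enumerating small central trees is the method of [18,17,15]. To attach the remaining vertices, we adapt the semidefinite rounding of Guruswami and Sinop [6], who proved ratios of the same spectral form for graph partitioning. The main new ingredient is Section 4.1. There we show that every spanning tree contains a few vertices that behave as sources. We then show that their skeleton can be discretized with a number of points independent of $n$, of the lengths, and of the range of the requirements.

Section 2 fixes notation, and Section 3 proves the lower bound. Sections 4 and 5 treat metric and general graphs, respectively. Section 6 lists open questions.

## 2. Preliminaries

A *metric graph* is a complete graph whose nonnegative lengths obey the triangle inequality. We write $d_G(u,C)$ for the distance from $u$ to the nearest vertex of $C$, and OPT for the optimal cost.

In the algorithms, lengths and requirements are integers, and running times omit a factor polynomial in the input length. If $\mathrm{OPT}=0$, then a minimum spanning tree has cost zero. The algorithms may therefore assume that $\mathrm{OPT}\ge1$.

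The diagonal of $\lambda$ does not affect the cost, and we set it to zero. For $A,B\subseteq V$, let
$$\lambda(A,B)=\sum_{u\in A,\,v\in B}\lambda(u,v),\qquad \operatorname{vol}(A)=\lambda(A,V),\qquad \partial(A)=\lambda(A,V\setminus A).$$
We abbreviate $\operatorname{vol}(\{u\})$ to $\operatorname{vol}(u)$.

**Definition 1.** The *sides* of an edge $e$ of a spanning tree $Y$ are the vertex sets of the two components of $Y-e$. The *load* of $e$ is $\ell(e)=\partial(R)$, where $R$ is either side. Thus $c(Y)=\sum_{e\in E(Y)}w(e)\ell(e)$.

**Definition 2** (after [15]). For a nonempty set $S\subseteq V$, the *$S$-skeleton* of $Y$ is the smallest subtree containing $S$. Call $S$ *closed* if it contains every vertex whose degree in this subtree is at least three. The skeleton of a closed set splits at $S$ into $|S|-1$ paths, called *segments*. In a metric graph, replacing each segment by the edge between its ends gives the *reduced $S$-skeleton* $X$. It is a tree on $S$, and $d_X\le d_Y$ on $S$.

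**Definition 3.** Let $D$ be the diagonal matrix of the numbers $\operatorname{vol}(u)$. The *normalized Laplacian* is the positive semidefinite matrix $\mathcal L=I-D^{-1/2}\lambda D^{-1/2}$, where $0^{-1/2}$ is read as $0$. For an integer $k\ge1$ and $0<\gamma\le1$, the matrix $\lambda$ has *type $(k,\gamma)$* if at most $k$ eigenvalues of $\mathcal L$, counted with multiplicity, are smaller than $\gamma$.

**Definition 4.** The *$m$-way expansion* $\rho_m(\lambda)$ is the minimum of $\max_i\partial(A_i)/\operatorname{vol}(A_i)$ over all disjoint sets $A_1,\dots,A_m$ of positive volume. If there are no such sets, we put $\rho_m(\lambda)=1$.

The numbers $\rho_m(\lambda)$ lie in $[0,1]$ and are nondecreasing in $m$. For a family $z=(z_u)_{u\in V}$ of Euclidean vectors, put
$$\mathcal E(z)=\sum_{\{u,v\}}\lambda(u,v)\|z_u-z_v\|^2 .$$
We use the spectrum only through the following standard facts.

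**Lemma 1.** *Let $\lambda$ have type $(k,\gamma)$.*

(a) *For every $m$, $\rho_m(\lambda)\ge\gamma(1-k/m)$.*

(b) *If $M$ is the matrix with columns $\sqrt{\operatorname{vol}(u)}\,z_u$, then some matrix $M'$ of rank at most $k$ satisfies $\|M-M'\|_F^2\le\mathcal E(z)/\gamma$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors with eigenvalue below $\gamma$. Its rank is at most $k$, and $\mathcal L\succeq\gamma(I-\Pi)$.

For disjoint sets $A_i$ of positive volume, the vectors $f_i=D^{1/2}\mathbf 1_{A_i}/\sqrt{\operatorname{vol}(A_i)}$ are orthonormal. Hence
$$\sum_{i=1}^m\frac{\partial(A_i)}{\operatorname{vol}(A_i)}=\sum_i f_i^{\mathsf T}\mathcal Lf_i\ge\gamma\sum_i(1-\|\Pi f_i\|^2)\ge\gamma(m-k).$$
This proves (a). For (b), we have $\mathcal E(z)=\operatorname{tr}(M\mathcal LM^{\mathsf T})\ge\gamma\|M-M\Pi\|_F^2$. □

**Lemma 2.** *The matrix $\lambda$ has type $(k,1)$ if and only if it has at most $k$ positive eigenvalues. This holds in each of the following cases.*

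(a) *Off the diagonal, $\lambda$ agrees with a symmetric nonnegative matrix of rank at most $k$.*

(b) *$\lambda(u,v)=\sum_{i=1}^k\bigl(a_i(u)b_i(v)+a_i(v)b_i(u)\bigr)$ for $u\ne v$, where $a_i,b_i\ge0$.*

(c) *$k=1$ and $\lambda(u,v)=\|\xi_u-\xi_v\|^2$ for Euclidean vectors $\xi_u$.*

*Furthermore, if $\lambda\neq0$, $\delta>0$ and $\operatorname{vol}(u)\ge\delta n\max\lambda$ for all $u$, then $\lambda$ has type $(\lceil 1/(\delta\epsilon^2)\rceil,\,1-\epsilon)$ for every $0<\epsilon<1$.*

**Proof.** The equivalence is Sylvester's law of inertia. Subtracting a nonnegative diagonal matrix cannot increase the number of positive eigenvalues, which gives (a). In case (b), $\lambda\preceq\frac12\sum_i(a_i+b_i)(a_i+b_i)^{\mathsf T}$, and the latter matrix has rank at most $k$. In case (c), $f^{\mathsf T}\lambda f=-2\|\sum_uf_u\xi_u\|^2\le0$ on the hyperplane $\sum_u f_u=0$.

In the last case,
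$$\|I-\mathcal L\|_F^2=\sum_{u,v}\frac{\lambda(u,v)^2}{\operatorname{vol}(u)\operatorname{vol}(v)}\le\frac1{\delta n}\sum_{u,v}\frac{\lambda(u,v)}{\operatorname{vol}(u)}=\frac1\delta .$$
So at most $1/(\delta\epsilon^2)$ eigenvalues of $I-\mathcal L$ exceed $\epsilon$. □

Case (b) with $k=1$ contains the uniform, product, sum and source–destination requirements. The $p$-OCT problem is case (b) with $k=p$, where $a_i$ is the indicator of the $i$th source.

## 3. The hardness

We first show that the exponent of an approximation scheme must grow linearly with the number of sources, and hence with $k$.

We assume Gap-ETH [4,11] in its bounded-occurrence form. Consider formulas with $N$ variables in which each clause has three distinct variables and each variable occurs in at most $\Delta$ clauses. The hypothesis asserts that, for some constants $\Delta$ and $\eta,\zeta>0$, no $O(2^{\zeta N})$-time algorithm distinguishes the satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.

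Take such a formula, with $M$ clauses, and a constant $p>4\Delta$. Distribute the variables into $p$ groups of size at most $\lceil2N/p\rceil$ so that the variables of each clause lie in three different groups. This can be done greedily: at any step fewer than $p/2$ groups are full and at most $2\Delta$ are forbidden. Let $M_i$ be the number of clauses meeting group $i$, so that $\sum_iM_i=3M$.

Build a graph with unit edge lengths as follows.

- There are sources $s_1,\dots,s_p$ and a vertex $o$.
- Each truth assignment to group $i$ is a vertex, adjacent to $s_i$ and to $o$.
- Each clause $b$ is a vertex, adjacent to every group assignment that makes a literal of $b$ true.

This graph is bipartite, with the group assignments on one side. Let $G$ be its metric closure. Set $\lambda(s_i,o)=3M_i$, and set $\lambda(s_i,b)=1$ when clause $b$ meets group $i$. All other pairs have requirement zero.

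**Proposition 1.** *If the formula is satisfiable, then $\mathrm{OPT}\le28M$.*

**Proof.** Let $a_i$ be the restriction of a satisfying assignment to group $i$. Take the paths $(o,a_i,s_i)$, join each clause to some $a_i$ that satisfies it, and join the unused vertices to $o$. The pairs $\{s_i,o\}$ cost $18M$ in total. Each clause costs $2+4+4=10$. □

**Proposition 2.** *If every assignment violates at least $\eta M$ clauses, then $\mathrm{OPT}\ge(28+2\eta)M$.*

**Proof.** Let $T$ be a spanning tree. By bipartiteness, $d_T(s_i,o)$ is a positive even integer. Call group $i$ *good* if this distance is 2. The path of a good group is either a single edge or $(s_i,a_i,o)$ for an assignment $a_i$ to group $i$. Extend these $a_i$ arbitrarily to an assignment of all the variables.

Reserve $18M$ of the cost for the pairs $\{s_i,o\}$. A group that is not good costs at least $6M_i$ more, and we credit 6 of this excess to each clause meeting it. Every clause has cost at least 6 of its own. Thus a clause meeting such a group accounts for at least 12.

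Now let $b$ meet three good groups. Their three paths share only $o$, and they form a subtree that avoids $b$. Let $z$ be the vertex at which the tree path from $b$ enters this subtree. The cost of $b$ is at least

- $3\cdot2+6=12$ if $z=o$;
- $3\cdot2+8=14$ if $z$ is a source;
- $3\cdot3+7=16$ if $z$ is an $a_i$ that does not satisfy $b$;
- $3\cdot1+7=10$ if $z$ is an $a_i$ that satisfies $b$.

So every clause accounts for at least 10, and every violated clause for at least 12. □

**Theorem 3.** *Under Gap-ETH there is a constant $\epsilon_0>0$ such that, for any function $f$, the metric $p$-OCT problem has no $(1+\epsilon_0)$-approximation algorithm with running time $f(p)n^{o(p)}$.*

**Proof.** Take $\epsilon_0=\eta/15$. By Propositions 1 and 2, such an algorithm distinguishes the two kinds of formulas. The graph has $n=O(p2^{2N/p}+N)$ vertices. For a sufficiently large constant $p$, the total time is therefore $O(2^{\zeta N})$. □

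## 4. Approximating the OCT on metric graphs

### 4.1. The skeleton of a tree without sources

Throughout this subsection, $Y$ is any spanning tree, $m\ge2$, and $0<g\le\rho_m(\lambda)$. A vertex set is *connected* if it induces a subtree of $Y$.

In the $p$-OCT problem, every set $A$ without a source satisfies $\partial(A)=\operatorname{vol}(A)$. We need only an approximate form of this property, and only for connected sets.

**Lemma 4.** *There is a closed set $S$ with $|S|\le2m$ such that $\partial(A)\ge g\operatorname{vol}(A)$ for every connected set $A$ disjoint from $S$.*

**Proof.** Call a connected set *bad* if it violates the inequality. A bad set has positive volume. We use the classical greedy procedure for hitting subtrees. Root $Y$, and define the *top* of a connected set to be its vertex of least depth. While some bad set avoids all the vertices chosen so far, select such a set with the deepest top, and choose its top.

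The selected sets are pairwise disjoint. Indeed, suppose that $A'$ is selected after $A$ and that both contain a vertex $y$. Both tops are ancestors of $y$, and the top of $A'$ is no deeper than that of $A$. Then $A'$ contains the top of $A$, a contradiction.

Since $g\le\rho_m(\lambda)$, fewer than $m$ vertices are chosen. If none is chosen, choose an arbitrary one. Finally, add the vertices of degree at least three in the skeleton of the chosen set. This at most doubles its size. □

Fix this set $S$, and let $K$ be its skeleton. In each segment choose an edge of minimum load, called its *bottleneck*. Removing the bottleneck divides the segment into two *halves*.

When discussing one half, we denote the bottleneck by $e_0$ and the vertices of the half, in order, by $u_1,\dots,u_h$, where $u_h\in S$. For $1\le i<h$, let $e_i=(u_i,u_{i+1})$, and let $W_i$ be the vertex set of the component of $Y-e_0-e_i$ containing $u_1,\dots,u_i$. Put $W_0=\emptyset$. For $1\le i<h$ the set $W_i$ is connected and avoids $S$, so
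$$g\operatorname{vol}(W_i)\le\partial(W_i)\le\ell(e_0)+\ell(e_i)\le2\ell(e_i).\tag{1}$$

We next subdivide the segments at a few extra vertices, called portals. The loads along a segment may span arbitrarily many scales, so we cannot afford portals at every scale. We place them only up to a randomly chosen scale. Beyond that scale, Lemma 4 will pay for moving vertices toward $S$.

**Lemma 5.** *For $0<\epsilon\le1$, there are a closed set $Z$ with $|Z|=O(m/(\epsilon g)^2)$ and a map $u\mapsto x_u$ from $V$ to $Z$, fixing each vertex of $Z$, such that*
$$g\sum_u\operatorname{vol}(u)\,d_Y(u,x_u)+\sum_{\{u,v\}}\lambda(u,v)\,d_Y(x_u,x_v)\le(1+\epsilon)\,c(Y).\tag{2}$$

**Proof.** Suppose first that, in each half, an arbitrary subset of $\{u_1,\dots,u_{h-1}\}$ has been declared to be portals. Let $Z$ consist of $S$ and the portals. Its skeleton is $K$, so $Z$ is closed. Delete from $Y$ all the bottlenecks and, for each portal $u_j$, the edge $e_j$. Each remaining component contains exactly one vertex of $Z$. Let $x_u$ be that vertex in the component of $u$.

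For an edge $e$ of $Y$, let $A_e$ be the set of vertices $u$ whose path to $x_u$ uses $e$. We compute the coefficient of $w(e)$ on the left of (2).

If $e$ was deleted, then $A_e=\emptyset$ and every $u$ is on the same side of $e$ as $x_u$. The coefficient is then $\ell(e)$.

Otherwise, $A_e$ is the part of a component that $e$ separates from its vertex of $Z$. It is connected and avoids $S$. Let $R_e$ be the side of $e$ containing $A_e$. We have $x_u\in R_e$ exactly when $u\in R_e\setminus A_e$. By Lemma 4, the coefficient is
$$g\operatorname{vol}(A_e)+\partial(R_e\setminus A_e)\le\partial(A_e)+\partial(R_e\setminus A_e)=\ell(e)+2\theta(e),\tag{3}$$
where $\theta(e)=\lambda(A_e,R_e\setminus A_e)$.

Put $\theta(e)=0$ for the deleted edges. It now suffices to choose few portals at random so that $\mathbb E\,\theta(e)\le\epsilon\ell(e)/2$ for every edge $e$. If $e\notin E(K)$, then $A_e=R_e$ and $\theta(e)=0$. It remains to consider the edges within a half.

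For $0\le i<h$, let $\sigma_i=\ell(e_0)+\operatorname{vol}(W_i)$. This sequence is nondecreasing. A pair separated by $e_i$ is separated by $e_0$ or has a member in $W_i$. Together with (1) and $g\le1$, this gives
$$\ell(e_i)\le\sigma_i\le3\ell(e_i)/g.\tag{4}$$

Suppose that $1\le i<h$ and that $u_i$ is not a portal. Let $j$ be the largest index below $i$ of a portal, or $j=0$ if there is none. Then $A_{e_i}=W_i\setminus W_j$, and every pair counted in $\theta(e_i)$ is separated by $e_j$. Consequently,
$$\theta(e_i)\le\min\{\operatorname{vol}(W_i\setminus W_j),\ \ell(e_j)\}\le\min\{\sigma_i-\sigma_j,\ \sigma_j\}.\tag{5}$$

If $\sigma_0=0$, we place no portal in this half, and (5) gives $\theta(e_i)=0$. Otherwise, put
$$\beta=\epsilon g/12,\qquad H=\lceil2/\beta^2\rceil,\qquad L_i=\lfloor\log_{1+\beta}(\sigma_i/\sigma_0)\rfloor .$$
Choose $\tau$ uniformly from $\{1,\dots,H\}$. For $1\le i<h$, make $u_i$ a portal if and only if $L_{i-1}<L_i\le\tau$. The half receives at most $H$ portals.

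Let $i$ and $j$ be as in (5). There are two cases.

- If $L_i\le\tau$, then $L_j=L_i$, since an increase between these indices would create another portal. Hence $\theta(e_i)\le\sigma_i-\sigma_j\le\beta\sigma_i$.
- If $L_i>\tau$, we use $L_j\le\tau$ to get $\theta(e_i)\le\sigma_j\le\sigma_0(1+\beta)^{\tau+1}$.

Averaging over $\tau$ and applying (4), we obtain
$$\mathbb E\,\theta(e_i)\le\beta\sigma_i+\frac1H\sum_{1\le\tau<L_i}\sigma_0(1+\beta)^{\tau+1}\le\beta\sigma_i+\frac{1+\beta}{\beta H}\,\sigma_i\le2\beta\sigma_i\le\frac\epsilon2\,\ell(e_i).$$
By (3), inequality (2) holds in expectation, and therefore for some choice of portals. Every choice has $|Z|\le2m+4mH$. □

### 4.2. Trees with few internal vertices

**Definition 5.** Let $X$ be a subtree of a metric graph. A *labeling* is a map $x:V\to V(X)$. Let $T(X,x)$ be the spanning tree obtained from $X$ by adding the edge $(u,x_u)$ for each $u\notin V(X)$. For $z\in V(X)$, put $a_X(u,z)=d_X(u,z)$ if $u\in V(X)$, and $a_X(u,z)=w(u,z)$ otherwise. Define
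$$U(x)=\sum_u\operatorname{vol}(u)\,a_X(u,x_u),\qquad B(x)=\sum_{\{u,v\}}\lambda(u,v)\,d_X(x_u,x_v).$$

The distance from $u$ to $x_u$ in $T(X,x)$ is $a_X(u,x_u)$. The triangle inequality therefore gives
$$c(T(X,x))\le U(x)+B(x).\tag{6}$$

Apply Lemma 5 to an optimal tree $Y$. Let $X^*$ be the reduced $Z$-skeleton, and let $x^*$ be the map given by the lemma. Since $x^*$ fixes $Z$ and the graph is metric, $a_{X^*}(u,x^*_u)\le d_Y(u,x^*_u)$ for all $u$. Also $d_{X^*}\le d_Y$ on $Z$. Thus
$$gU(x^*)+B(x^*)\le(1+\epsilon)\,\mathrm{OPT},\qquad |V(X^*)|=O(m/(\epsilon g)^2).\tag{7}$$

Following [18], call a spanning tree with at most $q$ internal vertices a *$q$-star*. Let $\mathcal C$ be a nonempty class of requirement matrices. Define $\Gamma_q(\mathcal C)$ as the infimum of the numbers $\Gamma\ge1$ such that every metric instance with requirements in $\mathcal C$ has a $q$-star of cost at most $\Gamma\cdot\mathrm{OPT}$. It is infinite if no such number exists.

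**Theorem 6.** *Let $\rho=\lim_{m\to\infty}\inf_{\lambda\in\mathcal C}\rho_m(\lambda)$. Then $\lim_{q\to\infty}\Gamma_q(\mathcal C)=1/\rho$, where $1/0=\infty$.*

**Proof.** Both limits exist by monotonicity. Suppose that $g=\inf_{\lambda\in\mathcal C}\rho_m(\lambda)$ is positive. By (6) and (7), $T(X^*,x^*)$ is an $O(m/(\epsilon g)^2)$-star of cost at most $(1+\epsilon)\mathrm{OPT}/g$. Letting $m\to\infty$ and $\epsilon\to0$ proves the upper bound.

For the lower bound, fix $q\ge1$, $m>q+1$ and $\lambda\in\mathcal C$. We claim that
$$\Gamma_q(\mathcal C)\ge\frac{1-q/(m-1)}{\rho_m(\lambda)}.\tag{8}$$
This is trivial when $\rho_m(\lambda)=1$. Otherwise, let $A_1,\dots,A_m$ attain $\rho_m(\lambda)$. Partition $V$ into $A_1,\dots,A_{m-1}$ and the nonempty remainder $A_0$. Give the vertices of $A_0$ height 0, and those of $A_i$ height $1/\operatorname{vol}(A_i)$ for $1\le i<m$. Let $w(u,v)$ be zero within a part, and the sum of the two heights otherwise. These lengths obey the triangle inequality.

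Span each part by edges of length zero, and join each of $A_1,\dots,A_{m-1}$ to $A_0$ by one edge. This tree costs
$$\sum_{i=1}^{m-1}\partial(A_i)/\operatorname{vol}(A_i)\le(m-1)\rho_m(\lambda).$$

In a $q$-star, at least $m-1-q$ of these $m-1$ parts contain no internal vertex. A vertex $u$ of such a part $A_i$ is a leaf, and its neighbor is internal and so lies outside $A_i$. Its edge has load $\operatorname{vol}(u)$ and length at least $1/\operatorname{vol}(A_i)$. Each such part therefore contributes at least 1 to the cost, which proves (8). Now take the supremum over $\lambda$ and let $m\to\infty$. □

### 4.3. Attaching the vertices

In the $p$-OCT problem, each vertex can choose its best label separately. For general requirements the choices interact, and we use the method of Guruswami and Sinop. Two results of theirs are needed.

*Column selection* [7]. Let $s\ge k\ge1$. Every real matrix $M$ has a set of at most $s$ columns such that the orthogonal projection $P$ onto their span satisfies
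$$\|M-PM\|_F^2\le\frac{s+1}{s+1-k}\ \min_{\operatorname{rank}M'\le k}\|M-M'\|_F^2 .\tag{9}$$

*The Lasserre relaxation* [6, Section 2 and Appendix A]. Let $\mathcal F_t$ be the linear span of the real functions of a labeling that depend on the labels of at most $t$ vertices. A *pseudo-expectation of level $t$* is a linear functional $\tilde{\mathbb E}$ on $\mathcal F_{2t+2}$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ for all $f\in\mathcal F_{t+1}$. Evaluation at a fixed labeling is an example. Suppose that there are at most $n$ labels. Given $F\in\mathcal F_2$, one can compute a pseudo-expectation that minimizes $\tilde{\mathbb E}F$ up to an additive error $\epsilon$, in time $n^{O(t)}$ times a polynomial in the input length and $\log(1/\epsilon)$.

The next proof follows the iterated column selection argument of [6]. We apply it to all the edges of $X$ at once and keep the two parts of the objective separate. This separation is needed so that the factor $1/\gamma$ is lost only once in Theorem 8.

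**Lemma 7.** *Let $\lambda$ have type $(k,\gamma)$, and let $0<\epsilon\le1$. Given $X$, $k$, $\gamma$ and $\epsilon$, one can find deterministically, in time $n^{O(k/\epsilon^2)}$, a labeling $x$ such that every labeling $x'$ satisfies*
$$U(x)+B(x)\le U(x')+\frac{1+2\epsilon}{\gamma}B(x')+\epsilon .$$

**Proof.** Put $s=k+\lceil k/\epsilon\rceil$, $J=\lceil1/\epsilon\rceil$ and $t=sJ$. Solve the relaxation of level $t$ for $F=U+\frac{1+2\epsilon}\gamma B$, with additive error $\epsilon$. It suffices to find $x$ with $U(x)+B(x)\le\tilde{\mathbb E}F$.

Indicator functions are their own squares. Hence $\tilde{\mathbb E}$ defines mutually consistent probability distributions on the labels of every set of at most $t+1$ vertices. For a set $Q$ with $|Q|\le t$, consider the following rounding. Draw the labels of $Q$ from their distribution. Then draw every other label independently, from its conditional distribution given the labels of $Q$. Write $\mathbb E_Q$ for the expectation under this rounding. The distribution of each single label is preserved, so $\mathbb E_QU=\tilde{\mathbb E}U$.

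Let $\mathcal H$ be the space $\mathcal F_{t+1}$ with inner product $\langle f,f'\rangle=\tilde{\mathbb E}ff'$, modulo the vectors of norm zero. Fix a side of each edge $e$ of $X$, and let $I_{u,e}$ indicate that $x_u$ lies on that side. Then
$$d_X(x_u,x_v)=\sum_{e\in E(X)}w(e)(I_{u,e}-I_{v,e})^2 .$$
Define $y_u=(\sqrt{w(e)}\,I_{u,e})_{e\in E(X)}\in\mathcal H^{E(X)}$, and put $b=\mathcal E(y)=\tilde{\mathbb E}B$.

Let $P_Q$ be the orthogonal projection of $\mathcal H$ onto the functions of the labels of $Q$, and let it act coordinatewise on $\mathcal H^{E(X)}$. Put $z_u^Q=y_u-P_Qy_u$. By orthogonality,
$$b=\mathcal E(P_Qy)+\mathcal E(z^Q).$$

The function $P_QI_{u,e}$ is the conditional expectation of $I_{u,e}$ given the labels of $Q$. For $u\ne v$, conditional independence in the rounding gives $\mathbb E_Q[I_{u,e}I_{v,e}]=\langle P_QI_{u,e},P_QI_{v,e}\rangle$. We also have $\mathbb E_Q[I_{u,e}^2]=\|I_{u,e}\|^2$. It follows that
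$$\mathbb E_Q\,d_X(x_u,x_v)=\|P_Qy_u-P_Qy_v\|^2+\|z^Q_u\|^2+\|z^Q_v\|^2 .$$
Summing with weights $\lambda(u,v)$ gives
$$\mathbb E_QB=b-\mathcal E(z^Q)+\sum_u\operatorname{vol}(u)\|z_u^Q\|^2.\tag{10}$$

We now define sets $\emptyset=Q_0\subseteq Q_1\subseteq\dots\subseteq Q_J$, and write $\mathcal E_j=\mathcal E(z^{Q_j})$. Given $Q_j$, apply (9) to the matrix with columns $\sqrt{\operatorname{vol}(u)}\,z_u^{Q_j}$. Form $Q_{j+1}$ by adding the at most $s$ vertices whose columns are selected. Thus $|Q_J|\le t$.

The selected columns lie in the range of $P_{Q_{j+1}}$, and $z_u^{Q_{j+1}}=(I-P_{Q_{j+1}})z_u^{Q_j}$. By (9) and Lemma 1(b),
$$\sum_u\operatorname{vol}(u)\|z_u^{Q_{j+1}}\|^2\le\frac{1+\epsilon}\gamma\,\mathcal E_j .$$
All the $\mathcal E_j$ lie in $[0,b]$, so $\mathcal E_j-\mathcal E_{j+1}\le\epsilon b$ for some $j<J$. For $Q=Q_{j+1}$, equation (10) yields
$$\mathbb E_QB\le\epsilon b+(b-\mathcal E_j)+\frac{1+\epsilon}\gamma\,\mathcal E_j\le\frac{1+2\epsilon}\gamma\,b .$$
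Hence $\mathbb E_Q(U+B)\le\tilde{\mathbb E}F$.

To find $x$ deterministically, try every set $Q$ of size at most $t$ and every labeling of $Q$ that has positive probability. Fix the remaining labels by the method of conditional expectations, and keep the best result. This takes time $n^{O(t)}$. □

### 4.4. The approximation algorithm

**Algorithm B1**

**Input:** A metric graph $G$, requirements $\lambda$ of type $(k,\gamma)$, the integer $k$, and rationals $\gamma$ and $0<\epsilon\le1/10$.

**Output:** A spanning tree of $G$.

1. Put $m=\lceil k/\epsilon\rceil$ and $g=(1-\epsilon)\gamma$. Let $q=2m+4mH$ be the bound on $|Z|$ from the proof of Lemma 5.
2. For each subtree $X$ of $G$ with at most $q$ vertices, compute a labeling $x$ by Lemma 7 and form $T(X,x)$.
3. Return the cheapest of these trees.

**Theorem 8.** *For metric graphs with requirements of type $(k,\gamma)$, and for every $0<\epsilon\le1$, a $(1+\epsilon)/\gamma$-approximation of the OCT can be found deterministically in time $n^{O(k/(\epsilon^3\gamma^2))}$.*

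**Proof.** Consider Algorithm B1 with a parameter $\epsilon\le1/10$. We have $q=O(k/(\epsilon^3\gamma^2))$. There are $n^{O(q)}$ trees $X$, and each takes time $n^{O(k/\epsilon^2)}$.

By Lemma 1(a), $g\le\rho_m(\lambda)$. So one of the trees examined is the tree $X^*$ of (7). By (6) and Lemma 7, the output costs at most
$$U(x^*)+\frac{1+2\epsilon}\gamma B(x^*)+\epsilon\le\frac{1+2\epsilon}g\bigl(gU(x^*)+B(x^*)\bigr)+\epsilon\le\frac{(1+2\epsilon)(1+\epsilon)}{(1-\epsilon)\gamma}\,\mathrm{OPT}+\epsilon .$$
Since $\mathrm{OPT}\ge1$ and $\epsilon\le1/10$, this is at most $(1+6\epsilon)\mathrm{OPT}/\gamma$. Running the algorithm with one tenth of the desired $\epsilon$ proves the theorem. □

Combining this with Lemma 2 gives the following.

**Corollary 9.** *On metric graphs, the OCT can be approximated within $1+\epsilon$*

(a) *in time $n^{O(k/\epsilon^3)}$ if $\lambda$ has at most $k$ positive eigenvalues, in particular in cases (a)–(c) of Lemma 2;*

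(b) *in time $n^{O(1/(\delta\epsilon^5))}$ if every row sum of $\lambda$ is at least $\delta n\max\lambda$.*

Under Gap-ETH, Theorem 3 shows that the exponent in (a) has the optimal order in $k$ for every fixed $\epsilon\le\epsilon_0$.

## 5. Approximating the OCT on general graphs

In a general graph the reduced skeleton need not be a subgraph. However, Lemma 4 still shows that a few centers can serve as sources.

**Lemma 10.** *If $\lambda$ has type $(k,\gamma)$, then some set $S$ of at most $4k$ vertices satisfies $\sum_u\operatorname{vol}(u)\,d_G(u,S)\le4\,\mathrm{OPT}/\gamma$.*

**Proof.** Apply Lemma 4 to an optimal tree $Y$ with $m=2k$ and $g=\gamma/2$, as Lemma 1(a) permits. Delete the bottlenecks, and send each vertex along $Y$ to the unique vertex of $S$ in its component.

An edge $e$ outside the skeleton is used by the vertices of its side avoiding $S$. Their volume is at most $\ell(e)/g$. An edge $e_i$ of a half is used by the vertices of $W_i$, whose volume is at most $2\ell(e_i)/g$ by (1). Multiplying by the lengths and summing gives the bound $2c(Y)/g$. □

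We use two known deterministic polynomial time algorithms.

- The metric $q$-median problem with vertex weights has a constant-ratio approximation [2].
- Given a connected graph with $N$ vertices, positive lengths $w$ and edge demands $\varphi\ge0$, one can find a spanning tree $T$ such that
$$\sum_{e=(u,v)}\varphi(e)\,d_T(u,v)\le O(\log 2N)\sum_e\varphi(e)w(e).\tag{11}$$
This is inequality (2) of the preprint [8]. The earlier bound of [1] has an additional factor $\log\log N$.

Add $2^{-i}/\operatorname{vol}(V)$ to the length of the $i$th edge of $G$. All lengths become positive, and distinct edge sets get distinct lengths. The cost of each tree rises by less than $1\le\mathrm{OPT}$, so it is enough to approximate the new instance. Shortest paths and nearest centers are now unique.

**Algorithm B2**

**Input:** A connected graph $G$, requirements $\lambda$, and an integer $1\le q\le n$.

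**Output:** A spanning tree of $G$.

1. Find a set $C$ of at most $q$ centers that minimizes $\sum_u\operatorname{vol}(u)d_G(u,C)$ up to a constant factor. Let $\kappa(u)$ be the center nearest to $u$.
2. Let $G_0$ consist of $C$ and the shortest paths between all pairs of centers. For each of these paths $P$ and each center $s$, consider the vertices $z\in V(P)$ with $\kappa(z)=s$. If there are any, take the one nearest to $s$ and add its shortest path to $s$ to $G_0$.
3. Let $G_1$ be the union of $G_0$ and a shortest path forest of $G$ with root set $V(G_0)$. Route every requirement along a shortest path of $G_1$, and let $\varphi(e)$ be the total requirement routed through $e$.
4. Mark the centers, the ends of all paths used in Step 2, and the ends of their pairwise intersections. Split $G_0$ into *chains* at the marked vertices. Form a graph $\bar G$ by replacing each chain $P$ with one edge of length $w(P)$ and demand $\min_{e\in E(P)}\varphi(e)$.
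5. Find a spanning tree $\bar T$ of $\bar G$ satisfying (11). For each chain not represented in $\bar T$, delete from $G_1$ an edge of that chain with minimum $\varphi$. Return the resulting tree $T$.

The first estimate in the next proof is the factor-three argument of [15, Lemma 9].

**Lemma 11.** *For all $u$ and $v$, $d_{G_1}(u,v)\le d_G(u,v)+10\,d_G(u,C)+10\,d_G(v,C)$.*

**Proof.** We first claim that $d_{G_0}(z,\kappa(z))\le3d_G(z,C)$ for every $z\in V(G_0)$.

If $z$ lies on a path added toward a center $s$, then $\kappa(z)=s$, and $G_0$ contains the shortest path from $z$ to $s$. Otherwise $z$ lies on a shortest path $P$ between centers, or is itself a center, in which case the claim is trivial. Let $s=\kappa(z)$, and let $z'$ be the vertex chosen for $P$ and $s$. Then
$$d_{G_0}(z,s)\le d_G(z,z')+d_G(z',s)\le d_G(z,s)+2d_G(z',s)\le3d_G(z,s).$$

Now let $r=d_G(u,C)$, and let $z$ be the root of $u$ in the forest. We have $d_{G_1}(u,z)\le r$ and $d_G(z,C)\le2r$. Thus the center $\kappa(z)$ is within distance $7r$ of $u$ in $G_1$, and within distance $3r$ in $G$. Choose a center for $v$ in the same way. Since $G_1$ preserves the distance between the two centers, the lemma follows from the triangle inequality. □

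**Theorem 12.** *There is a deterministic polynomial time algorithm for the OCT problem on general graphs whose ratio is $O(\log(k+1)/\gamma)$ whenever the requirements have type $(k,\gamma)$. It does not need to know $k$ or $\gamma$.*

**Proof.** Run Algorithm B2 for every $q$, and return the best tree. Consider the run with $q=\min\{4k,n\}$. By Lemmas 10 and 11,
$$\Phi:=\sum_{e\in E(G_1)}\varphi(e)w(e)=\sum_{\{u,v\}}\lambda(u,v)\,d_{G_1}(u,v)\le\mathrm{OPT}+10\sum_u\operatorname{vol}(u)\,d_G(u,C)=O(\mathrm{OPT}/\gamma).$$

We bound the size of $\bar G$ as in work on distance preservers [3,10]. Step 2 uses $O(q^3)$ shortest paths. By uniqueness, any two of them that meet do so in a subpath. Hence $O(q^6)$ vertices are marked. At an unmarked vertex of $G_0$, all these paths that pass through it use the same two edges. So the chains are well defined, and each is a subpath of a shortest path. In particular, $\bar G$ is a connected graph without loops, and $T$ is a spanning tree of $G$.

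By the triangle inequality,
$$c(T)\le\sum_{e=(u,v)\in E(G_1)}\varphi(e)\,d_T(u,v).$$
The retained edges contribute at most $\Phi$. If $e$ is deleted from a chain $P$ with ends $a$ and $b$, then the ends of $e$ are within distance $w(P)+d_{\bar T}(a,b)$ in $T$. Moreover, $\varphi(e)$ is the demand of $P$ in $\bar G$. The sum of demand times length over the edges of $\bar G$ is at most $\Phi$. Therefore (11) gives
$$c(T)\le2\Phi+O(\log(q+1))\,\Phi=O(\log(k+1)/\gamma)\,\mathrm{OPT}.\qquad\square$$

## 6. Concluding remarks

Theorem 6 determines when trees with few internal vertices are nearly optimal. It does not characterize the tractable requirements. For example, if the positive requirements form a large matching, such trees can be arbitrarily bad, although any spanning tree containing the matching is optimal in a metric graph.

Two questions remain. First, the existence of a good $q$-star needs only multiway expansion, whereas Lemma 7 uses the spectrum. We do not know whether ratio $(1+\epsilon)/\rho_m(\lambda)$ can be achieved on metric graphs in polynomial time for fixed $m$ and $\epsilon$, when $\rho_m(\lambda)$ is bounded away from zero. Second, it would be interesting to know whether the ratio in Theorem 12 can be reduced to $O(\log(k+1)+1/\gamma)$.

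## References

[1] I. Abraham, O. Neiman, Using petal-decompositions to build a low stretch spanning tree, SIAM J. Comput. 48 (2019) 227–248.

[2] M. Charikar, S. Guha, É. Tardos, D.B. Shmoys, A constant-factor approximation algorithm for the $k$-median problem, J. Comput. System Sci. 65 (2002) 129–149.

[3] D. Coppersmith, M. Elkin, Sparse sourcewise and pairwise distance preservers, SIAM J. Discrete Math. 20 (2006) 463–501.

[4] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[5] M. Elkin, A. Filtser, O. Neiman, Terminal embeddings, Theoret. Comput. Sci. 697 (2017) 1–36.

[6] V. Guruswami, A.K. Sinop, Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives, arXiv:1104.4746; conference version in Proceedings of FOCS 2011.

[7] V. Guruswami, A.K. Sinop, Optimal column-based low-rank matrix reconstruction, Proceedings of SODA 2012, pp. 1207–1214.

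[8] M. Hajiaghayi, Logarithmic embeddings into probabilistic spanning trees for distances and capacities, arXiv:2611.05189, 2026.

[9] T.C. Hu, Optimum communication spanning trees, SIAM J. Comput. 3 (1974) 188–195.

[10] R. Krauthgamer, H.L. Nguyen, T. Zondiner, Preserving terminal distances using minors, SIAM J. Discrete Math. 28 (2014) 127–141.

[11] P. Manurangsi, P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, Proceedings of ICALP 2017.

[12] S.V. Ravelo, C.E. Ferreira, PTAS's for some metric $p$-source communication spanning tree problems, Proceedings of WALCOM 2015.

[13] S.V. Ravelo, C.E. Ferreira, A PTAS for the metric case of the minimum sum-requirement communication spanning tree problem, Discrete Appl. Math. 228 (2017) 158–175.

[14] S.V. Ravelo, C.E. Ferreira, A PTAS for the metric case of the optimum weighted source–destination communication spanning tree problem, Theoret. Comput. Sci. 771 (2019) 9–22.

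[15] B.Y. Wu, Approximation algorithms for the optimal $p$-source communication spanning tree, Discrete Appl. Math. 143 (2004) 31–42.

[16] B.Y. Wu, K.M. Chao, C.Y. Tang, Approximation algorithms for some optimum communication spanning tree problems, Discrete Appl. Math. 102 (2000) 245–266.

[17] B.Y. Wu, K.M. Chao, C.Y. Tang, A polynomial time approximation scheme for optimal product-requirement communication spanning trees, J. Algorithms 36 (2000) 182–204.

[18] B.Y. Wu, G. Lancia, V. Bafna, K.M. Chao, R. Ravi, C.Y. Tang, A polynomial time approximation scheme for minimum routing cost spanning trees, SIAM J. Comput. 29 (2000) 761–778.
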